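\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}

\newcommand{\Bx}{\bm{x}}
\newcommand{\By}{\bm{y}}
\newcommand{\Bz}{\bm{z}}
\newcommand{\Bu}{\bm{u}}
\newcommand{\Bv}{\bm{v}}
\newcommand{\Bw}{\bm{w}}
\newcommand{\Bd}{\bm{d}}
\newcommand{\Be}{\bm{e}}
\newcommand{\Bt}{\bm{t}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Connecting zero-one tables by a quadratic identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simple proof of the theorem of Hara and Takemura that moves
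forming strong crossing patterns are distance reducing for zero-one
tables. The proof rests on one quadratic identity, which replaces the
case distinction on the entries of the tables. The same identity gives a
proof in a few lines of their second theorem, on two-way tables with
structural zeros, and strengthens its conclusion from connectivity to
distance reduction.
\end{abstract}

\noindent
{\it Key words:} distance reduction, Markov basis, quasi-independence
model, Rasch model

\section{Introduction}
\label{sec:intro}

In the approach of \citet{DS} to conditional tests, one runs a Markov
chain over the tables having the observed value of a sufficient
statistic. In item response theory, ecology and network analysis, the
entries are often required to be zero or one. A move may then be blocked
by a full cell as well as by an empty one, so that connectivity of the
chain needs its own proof.

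\citet{HT} stated two theorems on this problem. Their main general
result, Theorem 2.1, says that for an arbitrary configuration a strong
crossing pattern suffices for distance reduction. Their proof determines
the entries of two tables in three cells and then separates two cases
according to a fourth cell. Their Theorem 3.1 says that the df 1 loops
connect two-way zero-one tables with any set of structural zeros. For
this theorem they refer the reader to the argument of \citet{AT} for
unrestricted tables.

The second theorem extends results of \citet{Ryser} and \citet{Rao}. The
simplest proof of it that we know is in \citet[Lemma 2.2 and Theorem
2.3]{EKMS}, where non-bipartite graphs are also treated. There the
difference of two tables is decomposed into alternating circuits and each
circuit is processed recursively. A circuit is cut along a chord, the
entry at the chord decides which half is applied first, and the other
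half is shown to be applicable to the resulting table. \citet{Berger}
uses inductions of the same kind.

All of these proofs inspect an entry of a table in order to decide which
move can be made. In this paper we avoid that step. We measure by a
nonnegative integer how far an array is from being zero-one, and observe
that the sum of this measure over $\Bx+\Bz$ and $\By-\Bz$ depends only on
$\Bz$ and $\By-\Bx$. If the sum is at most one, one of its two terms is
zero.

The ingredients have precedents. The inequality $k(k-1)\ge0$ for integers
$k$ is the familiar source of hypermetric inequalities \citep{DL}.
Pairing a table $\Bw$ with $\Bx+\By-\Bw$ is standard in the analysis of
mixing times \citep{KTV}. Cutting a cycle along a chord is classical.
Sums of two moves with one sign cancellation are discussed in Section 2
of \citet{HT}, and sums of two lattice vectors with inner product $-1$
appear as the breakable vectors of \citet{Greene}. Our contribution is
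the use of identity (\ref{eq:identity}) below to prove the two theorems.
No proof in this paper relies on a cited result.

The paper is arranged as follows. The remainder of this section fixes
notation. Section \ref{sec:main} contains the identity and the theorem on
strong crossing patterns. Section \ref{sec:models} treats two-way tables.
Section \ref{sec:remarks} compares the proofs with the earlier ones. The
two theorems carry the same numbers as in \citet{HT}.

\subsection{Notation and basic definitions}
\label{subsec:notation}

Let $\cI$ be a finite set of cells and let $\Be_i$ be the unit vector of
the cell $i$. For $\Bu,\Bv\in\mathbb{Z}^{\cI}$ write
\[
 \ip{\Bu}{\Bv}=\sum_{i\in\cI}u(i)v(i),\qquad
 \|\Bu\|^2=\ip{\Bu}{\Bu},\qquad
 |\Bu|=\sum_{i\in\cI}|u(i)|.
\]
We call $\Bu$ {\it square-free} if its entries lie in $\{-1,0,1\}$. In
that case $|\Bu|=\|\Bu\|^2$. A difference of two zero-one tables is
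square-free.

A configuration is an integer matrix $A$ with columns indexed by $\cI$.
A {\it move} is a vector $\Bz\in\mathbb{Z}^{\cI}$ with $A\Bz=\bm{0}$, and
the {\it zero-one fibers} are the sets
\[
 \tilde\cF_{\Bt}=\{\Bx\in\{0,1\}^{\cI}\mid A\Bx=\Bt\}.
\]
We say that a move $\Bz$ {\it reduces the distance} of a pair $(\Bx,\By)$
in $\tilde\cF_{\Bt}$ if at least one of $\Bx+\Bz$, $\By-\Bz$ belongs to
$\tilde\cF_{\Bt}$ and
\[
 |\By-\Bx-\Bz|<|\By-\Bx|.
\]
The left-hand side is the new distance, whichever table is moved.
Following \citet{TA}, a set $\cB$ of moves is {\it distance reducing} for
zero-one tables if, for each pair of distinct tables in a zero-one fiber,
some element of $\cB\cup(-\cB)$ reduces the distance. By induction on the
distance, such a set connects every zero-one fiber.

\section{Results for a general configuration}
\label{sec:main}

For two tables $\Bx,\By\in\tilde\cF_{\Bt}$ and a move $\Bz$, put
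\[
 \Bd=\By-\Bx,\qquad \delta(\Bz)=\|\Bz\|^2-\ip{\Bz}{\Bd}.
\]

\begin{lemma}
\label{lem:key}
A move $\Bz$ with $\delta(\Bz)\le1$ and $\|\Bz\|^2>2$ reduces the
distance of $(\Bx,\By)$.
\end{lemma}

\begin{proof}
For $\Bw\in\mathbb{Z}^{\cI}$, the number
$q(\Bw)=\sum_i w(i)(w(i)-1)/2$ is a nonnegative integer, which vanishes
exactly when $\Bw$ is zero-one. Expanding and using $q(\Bx)=q(\By)=0$
gives
\begin{equation}
\label{eq:identity}
 q(\Bx+\Bz)+q(\By-\Bz)=\delta(\Bz).
\end{equation}
Hence one of the two terms is zero, that is, $\Bx+\Bz$ or $\By-\Bz$ lies
in $\tilde\cF_{\Bt}$. Then $\Bd-\Bz$ is square-free, and
$|\Bd-\Bz|=\|\Bd-\Bz\|^2=|\Bd|+2\delta(\Bz)-\|\Bz\|^2<|\Bd|$.
\end{proof}

We now state the hypothesis of the main theorem.

\begin{condition}[Strong crossing pattern]
\label{cond:crossing}
For any two distinct tables $\Bx,\By$ in a zero-one fiber, possibly after
exchanging their names, there are distinct cells $i_1,\dots,i_4$ with
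\begin{equation}
\label{eq:crossing}
 x(i_1)>y(i_1),\quad x(i_2)>y(i_2),\quad
 x(i_3)<y(i_3),\quad x(i_4)\le y(i_4),
\end{equation}
for which $\Bz=\Be_{i_3}+\Be_{i_4}-\Be_{i_1}-\Be_{i_2}$ is a move.
\end{condition}

Hara and Takemura require this pattern for all pairs of distinct
nonnegative integer tables with the same sufficient statistic. Their
hypothesis therefore implies Condition \ref{cond:crossing}.

\begin{theorem}[\citealp{HT}]
\label{thm:main}
Suppose that Condition \ref{cond:crossing} holds, and let $\cB$ contain
such a move $\Bz$ for each pair of tables. Then $\cB$ is distance
reducing for zero-one tables.
\end{theorem}

\begin{proof}
Adding the four inequalities (\ref{eq:crossing}) between integers gives
$\ip{\Bz}{\Bd}\ge3$. Since $\|\Bz\|^2=4$, we have $\delta(\Bz)\le1$, and
Lemma \ref{lem:key} applies.
\end{proof}

The size of the pattern plays no role. For a crossing pattern on $2m$
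cells with $m\ge2$, as in Proposition 2.2 of \citet{HT}, we have
$\|\Bz\|^2=2m$ and $\ip{\Bz}{\Bd}\ge2m-1$, so the same proof works.

We end this section with a converse, which is not needed later. By a
square-free move of degree two we mean a move with two entries $1$, two
entries $-1$ and all other entries $0$.

\begin{proposition}
\label{prop:converse}
If the square-free moves of degree two are distance reducing for zero-one
tables, then Condition \ref{cond:crossing} holds.
\end{proposition}

\begin{proof}
Let such a move $\Bz$ reduce the distance of $(\Bx,\By)$. Then
$\|\Bd-\Bz\|^2<\|\Bd\|^2$, so $\ip{\Bz}{\Bd}\ge3$. Each of the four terms
$z(i)d(i)$ is at most one. Thus three of them equal one, and the
remaining term, at a cell $i_4$ say, is nonnegative. Replacing
$(\Bx,\By,\Bz)$ by $(\By,\Bx,-\Bz)$ if necessary, we have $z(i_4)=1$,
which gives (\ref{eq:crossing}).
\end{proof}

\section{Connectivity results for two-way models}
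\label{sec:models}

In this section we apply Lemma \ref{lem:key} to $I\times J$ zero-one
tables with given row and column sums.

\subsection{Tables with structural zeros}
\label{subsec:zeros}

In the quasi-independence model, only the cells of a given set
$S\subset\{1,\dots,I\}\times\{1,\dots,J\}$ may be nonzero. We take
$\cI=S$, so that the moves are the integer arrays on $S$ whose row and
column sums vanish.

Let $G$ be the bipartite graph whose vertices are the rows and columns
and whose edges are the cells in $S$. Traverse a cycle of $G$ of length
$2r$, where necessarily $2\le r\le\min\{I,J\}$. Put $+1$ on each edge
passed from a row to a column, $-1$ on each edge passed from a column to
a row, and $0$ elsewhere. The resulting move is a {\it loop} on $S$ of
degree $r$.

\begin{definition}[\citealp{AT}]
A loop on $S$ of degree $r$ is df 1 if no loop on $S$ of smaller degree
is supported in the subtable formed by its $r$ rows and $r$ columns.
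\end{definition}

Equivalently, the cycle has no {\it chord}, that is, no further edge of
$G$ joins two of its vertices. The connectivity statement in the next
theorem is Theorem 3.1 of \citet{HT}.

\begin{theorem}
\label{thm:zeros}
For every $S$, the df 1 loops of degree $2,\dots,\min\{I,J\}$ are
distance reducing for zero-one tables. In particular, they connect every
zero-one fiber of the quasi-independence model.
\end{theorem}

\begin{proof}
Let $\Bx\ne\By$ lie in $\tilde\cF_{\Bt}$. Direct the edges with
$d_{ij}=1$ from row to column, and those with $d_{ij}=-1$ from column to
row. Since $\Bd\neq\bm{0}$ has zero margins, there is at least one
directed edge and every vertex that can be entered can be left. So there
is a directed cycle. Its loop agrees with $\Bd$ on the cycle and hence
has $\delta=0$.

Now let $\Bz$ be a loop of least degree with $\delta(\Bz)\le1$. A chord
would cut it into two shorter loops, $\Bz=\Bu+\Bv$, which share only the
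chord and pass it in opposite directions. Then $\ip{\Bu}{\Bv}=-1$ and
\[
 \delta(\Bu)+\delta(\Bv)=\delta(\Bz)-2\ip{\Bu}{\Bv}\le3,
\]
so one of the integers $\delta(\Bu)$, $\delta(\Bv)$ would be at most one,
contrary to the choice of $\Bz$. Thus $\Bz$ is df 1. As $\|\Bz\|^2\ge4$,
it reduces the distance by Lemma \ref{lem:key}.
\end{proof}

\subsection{Rasch model and tables with zero diagonal}
\label{subsec:rasch}

Each row of the subtable of a df 1 loop of degree $r$ contains exactly
$r-2$ structural zeros. The Rasch model has no structural zeros, so
$r=2$, and Theorem \ref{thm:zeros} gives the theorem of \citet{Ryser}
that the $2\times2$ basic moves connect all zero-one tables with given
margins. If the table is square and the structural zeros are its diagonal
cells, then $r\le3$, and we obtain the result of \citet{Rao} that basic
moves and df 1 loops of degree three suffice.

\section{Concluding remarks}
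\label{sec:remarks}

The original proof of Theorem \ref{thm:main} is already short, so the
saving in length there is modest. The simplification lies in what has to
be checked. The original proof determines the individual entries and then
verifies applicability and distance reduction in each of two cases. Here
the hypothesis is used only through the sum of its four inequalities, and
there is a single computation, valid for moves of any size.

This pays off in Theorem \ref{thm:zeros}. We keep the classical chord
cut, but we need only one cycle in place of a decomposition into
circuits. There is no recursive construction of a sequence of moves, no
ordering of the two halves, and no intermediate table to examine. The
conclusion is also stronger, since a single df 1 loop always brings the
two tables closer.

The identity is special to zero-one tables, because a quadratic
polynomial has at most two roots. For two-way tables with larger bounds
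on the entries we refer to \citet{RY}.

\end{document}
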